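# How Much Can Gain Updates Help Elastic Tube-based MPC? A Sharp Bound on the Contraction Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a time-varying ancillary gain can improve the contraction factor of an error tube over the best fixed gain. The model set is compact and fixed, one tube must serve all of its models, and the gains may follow any schedule that does not depend on the measured error. For $n$ states, we show that the improvement is at most $(1+\sqrt n)/2$, and we construct the corresponding fixed gain. For every $n\ge2$, this bound is attained with $n$ inputs by alternating between two gains. In the extremal example, every fixed gain loses the full factor on some time-invariant plant. Its model set is exactly the set consistent with one noisy trajectory under a suitably chosen zonotopic disturbance bound. With $m<n$ inputs, the largest improvement lies between $(1+\sqrt m)/2$ and $1+\sqrt m$. In contrast, under a full-dimensional disturbance set, nested tubes such as those of Ghiasi, Kiumarsi and Modares exist only if some fixed gain already admits a bounded tube.

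## 1 Introduction

Tube-based model predictive control (TMPC) enforces constraints on an uncertain plant by planning a nominal trajectory and keeping the true state near it with an ancillary feedback [1]. Elastic tubes let the facets of the error set move independently [2]. When the plant is unknown, noisy data and prior knowledge determine a set of models, which can be written as a constrained matrix zonotope [3,4]. The tube must then be valid for that whole set, and the ancillary gain is usually designed once [5].

Ghiasi, Kiumarsi and Modares [6] instead recompute the gain at every step and shrink the tube by the resulting contraction factor, with the aim of being less conservative than fixed-gain designs. In adaptive TMPC, the gain changes because the parameter estimates change [7]. The update problem of [6], however, uses a time-invariant model set. This raises the question of how much can be gained by varying the gain alone.

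Earlier comparisons concern other settings. Periodic controllers can improve robustness to *constant* parameters [8,9], whereas time variation does not help against unstructured dynamic perturbations [10]. A common tube falls between these cases, since its uncertainty is structured but may switch at every step. For such uncertainty, nonlinear feedback can outperform linear feedback [11]. Recent work characterizes stabilizability by convex conditions and shows that general feedback laws need no memory [12,13]. Approximating the tubes by ellipsoids, as in [14], and averaging the standard linear matrix inequalities [15] bounds the benefit of varying the gain by $\sqrt n$. We know of no sharper bound in terms of $n$, nor of an earlier example in which the benefit grows with $n$.

Our contributions are the following.

- We convert any periodic gain schedule into one fixed gain. Its contraction factor and input tightening are larger by a factor of at most $\mu_n:=(1+\sqrt n)/2$, and its tube stays in the convex hull of the original ones (Theorem 1).
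- For every $n\ge2$, we give a system with $n$ inputs on which two alternating gains attain $\mu_n$ (Theorem 2). We obtain its model set from data alone, for a disturbance zonotope that we choose (Theorem 3).
- We show that nested tubes stabilize no more model sets than fixed gains do, provided the disturbance set is full-dimensional (Proposition 1). On our example, the update of [6] can be infeasible for every facet template while two alternating gains keep the error bounded (Corollary 3).
- We show that periodic centered boxes, which have $2n$ facet normals, gain nothing. Zonotopic tubes with $4n$ fixed normals attain $\mu_n$ whenever a Hadamard matrix of order $n$ exists (Proposition 2).

The upper bound writes a projection as the average of the identity and a reflection. This device, the use of Hadamard matrices, and constants of the form $(1+\sqrt n)/2$ go back to Sobczyk's work on projections [16].

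**Notations and Definitions.** The symbol $\|\cdot\|$ denotes the infinity norm and its induced matrix norm. Absolute values and inequalities are entrywise. We write $\mathbf e_i$ for the $i$th coordinate vector, $\mathbf 1$ for the all-ones vector, and $\oplus$ for the Minkowski sum.

**Definition 1.** A *symmetric body* is a compact convex set $\mathcal E=-\mathcal E$ with nonempty interior. A *centered zonotope* is a set $\{G\zeta:\|\zeta\|\le1\}$, whose generators are the columns of $G$.

## 2 Problem Formulation

The plant is
$$x(t+1)=A^\star x(t)+B^\star u(t)+w(t),$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $w(t)\in\mathcal Z_w$.

**Assumption 1.** The matrix $[A^\star\ B^\star]$ lies in a known compact set $\mathcal M$ that does not change with time.

**Assumption 2.** The set $\mathcal Z_w$ is a centered zonotope with nonempty interior.

### 2.1 Model Sets and Error Tubes

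For a recorded trajectory of length $T$, the data-consistent models are
$$\mathcal M_{\rm data}=\{[A\ B]:\ x(t+1)-Ax(t)-Bu(t)\in\mathcal Z_w,\ \ 0\le t<T\}.\tag{1}$$
The refined model set of [6] is the intersection of (1) with a prior set. For $\theta=[A\ B]$, write $F_\theta(K)=A+BK$. The closed-loop model set of [6] then equals $\{F_\theta(K):\theta\in\mathcal M\}$ [4, Theorem 1].

Let $\bar\theta$ be the nominal model, and let $\bar z(t)=(\bar x(t),\bar u(t))$ be a bounded sequence of nominal pairs. Under $u=\bar u+K(t)e$, the error $e=x-\bar x$ satisfies
$$e(t+1)=F_\theta(K(t))e(t)+(\theta-\bar\theta)\bar z(t)+w(t).$$
A *schedule* is any sequence $K(0),K(1),\dots$ of gains. It may depend on the data and on the nominal trajectory, as in [6], but not on the measured error.

**Definition 2.** A *tube* for a schedule is a sequence of nonempty compact convex sets such that, for all $t$ and all $\theta\in\mathcal M$,
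$$F_\theta(K(t))\mathcal E(t)\oplus\{(\theta-\bar\theta)\bar z(t)\}\oplus\mathcal Z_w\subseteq\mathcal E(t+1).\tag{2}$$
It is *bounded* if $\bigcup_t\mathcal E(t)$ is bounded, and *nested* if $\mathcal E(t+1)\subseteq\mathcal E(t)$ for all $t$.

**Definition 3.** A *$\lambda$-contractive cycle* of period $p$ consists of gains $K(t)$ and symmetric bodies $\mathcal E(t)$, indexed modulo $p$, such that
$$F_\theta(K(t))\mathcal E(t)\subseteq\lambda\,\mathcal E(t+1)\quad\text{for all }t\text{ and all }\theta\in\mathcal M.\tag{3}$$

### 2.2 Problem Statement

For a schedule and models $\theta_0,\theta_1,\ldots\in\mathcal M$, let
$$\Phi(t,k)=F_{\theta_{t-1}}(K(t-1))\cdots F_{\theta_k}(K(k)),\qquad\Phi(k,k)=I.$$
The best contraction factor over all schedules is
$$\rho_{\rm tv}=\inf_{p\ge1}\ \inf_{K(0),\dots,K(p-1)}\ \max_{\theta_0,\dots,\theta_{p-1}\in\mathcal M}\|\Phi(p,0)\|^{1/p}.$$
Define $\rho_{\rm fix}$ in the same way, with all gains equal. It is the infimum over $K$ of the closed-loop joint spectral radius, and $\rho_{\rm tv}\le\rho_{\rm fix}$. The following standard facts connect these numbers to tubes. The norms in the proof are those of Rota and Strang [17].

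**Lemma 1.** *Under Assumptions 1 and 2:*

*(i) $\rho_{\rm tv}$ is the infimum of all $\lambda>0$ for which a $\lambda$-contractive cycle exists. The same holds for $\rho_{\rm fix}$ with cycles of period one.*

*(ii) Some schedule has a bounded tube if and only if $\rho_{\rm tv}<1$. Some fixed gain has a bounded tube if and only if $\rho_{\rm fix}<1$.*

*Proof.* (i) A cycle gives $\|\Phi(t,0)\|\le C\lambda^t$, so $\rho_{\rm tv}\le\lambda$. Conversely, if $\lambda>\rho_{\rm tv}$, choose $p$ gains with $\max\|\Phi(p,0)\|\le\lambda^p$ and repeat them periodically. Then
$$\|e\|_t=\sup_{k\ge0}\ \max_{\theta_t,\dots,\theta_{t+k-1}}\lambda^{-k}\|\Phi(t+k,t)e\|$$
is a finite norm, is $p$-periodic in $t$, and satisfies $\|F_\theta(K(t))e\|_{t+1}\le\lambda\|e\|_t$. Its unit balls satisfy (3). For a fixed gain, the norm does not depend on $t$.

(ii) Given a cycle with $\lambda<1$, choose $r$ so large that every $(1-\lambda)r\mathcal E(t)$ contains all additive terms in (2). The sets $r\mathcal E(t)$ form a bounded tube.

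Conversely, suppose a bounded tube exists, and compare error trajectories that differ only in their disturbances. Since $\mathcal Z_w$ contains a ball, we obtain $\sum_{k=1}^t\|\Phi(t,k)\|\le C$, with $C$ independent of $t$ and of the models. Therefore
$$t\,\|\Phi(t,1)\|\le\sum_{k=1}^t\|\Phi(t,k)\|\,\|\Phi(k,1)\|\le C^2.$$
For large $t$, this gives $\max\|\Phi(t,1)\|<1$. Both directions apply equally to a fixed gain. $\square$

Our goal is to find the least constant $\Gamma(n,m)$ such that
$$\rho_{\rm fix}\le\Gamma(n,m)\,\rho_{\rm tv}$$
for every compact model set with $n$ states and $m$ inputs.

## 3 The Value of Gain Updates

We first bound the benefit of a schedule and then construct a model set that attains the bound. Finally, we identify restrictions on the tube under which the benefit disappears.

### 3.1 Replacing a Schedule by a Fixed Gain

The fixed gain splits the error into one component per phase and applies each scheduled gain to its own component. The only loss comes from splitting the error again after every step.

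**Theorem 1.** *Let $(K(t),\mathcal E(t))$ be a $\lambda$-contractive cycle of period $p$. Suppose that ellipsoids $\mathcal Q_t=\{e:e^\top Q_t^{-1}e\le1\}$, with $Q_t\succ0$, satisfy $\mathcal Q_t\subseteq\mathcal E(t)\subseteq d\,\mathcal Q_t$. Set*
$$c=\frac{1+d}{2},\qquad Q=\sum_{t=0}^{p-1}Q_t,\qquad K=\sum_{t=0}^{p-1}K(t)Q_tQ^{-1}.\tag{4}$$
*Then there is a symmetric body $\mathcal E$ such that*
$$F_\theta(K)\mathcal E\subseteq c\lambda\,\mathcal E\quad\text{for all }\theta\in\mathcal M,\tag{5}$$
$$\bigcap_t\mathcal E(t)\subseteq\mathcal E\subseteq\operatorname{conv}\bigcup_t\mathcal E(t),\qquad K\mathcal E\subseteq c\,\operatorname{conv}\bigcup_tK(t)\mathcal E(t).\tag{6}$$
*One can always take $d=\sqrt n$, which gives $c=\mu_n$.*

*Proof.* Let $\|\cdot\|_t$ be the norm with unit ball $\mathcal E(t)$. For $\xi=(\xi_0,\dots,\xi_{p-1})\in(\mathbb R^n)^p$, define
$$\Sigma\xi=\sum_t\xi_t,\qquad N(\xi)^2=\sum_t\|\xi_t\|_t^2,\qquad\langle\xi,\xi'\rangle=\sum_t\xi_t^\top Q_t^{-1}\xi_t'.$$
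The assumption on the ellipsoids gives
$$N(\xi)\le\langle\xi,\xi\rangle^{1/2}\le d\,N(\xi).\tag{7}$$

Define $\Pi$ by $(\Pi\xi)_t=Q_tQ^{-1}\Sigma\xi$. Then $\Sigma\Pi=\Sigma$, so $\Pi^2=\Pi$. Moreover, $\langle\Pi\xi,\xi'\rangle=(\Sigma\xi)^\top Q^{-1}\Sigma\xi'$ is symmetric in $\xi$ and $\xi'$. Hence $\Pi$ is an orthogonal projection, and $2\Pi-I$ preserves the inner product. Applying (7) to this reflection gives
$$N(\Pi\xi)\le\tfrac12N(\xi)+\tfrac12N\big((2\Pi-I)\xi\big)\le c\,N(\xi).\tag{8}$$

Let $\mathcal E=\{\Sigma\xi:N(\xi)\le p^{-1/2}\}$. Take $e=\Sigma\xi$ with $N(\xi)\le p^{-1/2}$, and put $\eta=\Pi\xi$. Then $e=\sum_t\eta_t$ and $Ke=\sum_tK(t)\eta_t$. Consequently,
$$F_\theta(K)e=\Sigma\xi^+,\qquad\text{where }\xi^+_{t+1}=F_\theta(K(t))\eta_t.$$
By (3) and (8), $N(\xi^+)\le\lambda N(\eta)\le c\lambda p^{-1/2}$. This proves (5).

The Cauchy–Schwarz inequality gives $\sum_t\|\xi_t\|_t\le1$ and $\sum_t\|\eta_t\|_t\le c$, which prove the two convex-hull inclusions in (6). If $e\in\bigcap_t\mathcal E(t)$, the choice $\xi_t=e/p$ shows that $e\in\mathcal E$.

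Finally, John's theorem [18] states that every symmetric body in $\mathbb R^n$ lies between a centered ellipsoid and its dilation by $\sqrt n$. $\square$

**Corollary 1.** $\Gamma(n,m)\le\min\{\mu_n,\ 1+\sqrt m\}$.

*Proof.* The first bound follows from Lemma 1 and Theorem 1. For the second, take a $\lambda$-contractive cycle and set
$$\mathcal G=\operatorname{conv}\bigcup_t\{(e,K(t)e):e\in\mathcal E(t)\},\qquad\mathcal C=\operatorname{conv}\bigcup_t\mathcal E(t).$$
The set $\mathcal G$ projects onto $\mathcal C$, and $\theta\mathcal G\subseteq\lambda\mathcal C$ for all $\theta\in\mathcal M$. Give $L=\operatorname{span}\mathcal G$ the norm with unit ball $\mathcal G$.

The Kadets–Snobar theorem [19] states that every $k$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt k$. Let $P$ be such a projection onto $\{(e,u)\in L:e=0\}$, whose dimension is at most $m$. The map $I-P$ vanishes on this subspace and preserves $e$, so $(I-P)(e,u)=(e,Ke)$ for some matrix $K$. Hence
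$$F_\theta(K)\mathcal C=\theta(I-P)\mathcal G\subseteq(1+\sqrt m)\lambda\,\mathcal C.\qquad\square$$

**Remark 1.** These bounds concern tubes common to all models. They do not extend to analyses that use the constancy of $\theta$. For $e^+=ae+u$ with a constant $a\in[-1,1]$, the best fixed gain has rate $1$, and $\mu_1=1$. Alternating the gains $\pm1/\sqrt2$ nevertheless gives the two-step factor $|a^2-\frac12|\le\frac12$.

### 3.2 Two Alternating Gains Attain the Bound

For $m=n$ and $\lambda>0$, consider the polytope of models
$$\mathcal M_\lambda=\Big\{[A\ B]:\ A\ge0,\quad\mathbf 1^\top A\mathbf 1\le\lambda\sqrt n,\quad|A+B|\le\frac{\lambda}{\sqrt n}\mathbf 1\mathbf 1^\top\Big\}\tag{9}$$
and the bodies
$$\mathcal E_0=\{e:\|e\|\le1\},\qquad\mathcal E_1=\Big\{e:\sum_i|e_i|\le\sqrt n\Big\}.$$

**Theorem 2.** *Let $m=n\ge2$ and $\mathcal M=\mathcal M_\lambda$.*

*(i) The gains $K(0)=0$, $K(1)=I$ and the bodies $\mathcal E_0,\mathcal E_1$ form a $\lambda$-contractive cycle.*

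*(ii) For every $K\in\mathbb R^{n\times n}$, there is a single model $\theta\in\mathcal M_\lambda$ for which $F_\theta(K)$ has a real eigenvalue at least $\mu_n\lambda$.*

*Consequently, $\rho_{\rm tv}=\lambda$ and $\rho_{\rm fix}=\mu_n\lambda$.*

*Proof.* (i) If $e\in\mathcal E_0$, then $\sum_i|(Ae)_i|\le\mathbf 1^\top A\mathbf 1\le\lambda\sqrt n$. If $e\in\mathcal E_1$, then $\|(A+B)e\|\le\lambda$.

(ii) By scaling, let $\lambda=1$. Suppose that no $F_\theta(K)$ has a real eigenvalue at least $\mu_n$. Write $K=\frac12I+S+R$, with $S$ symmetric and $R$ skew-symmetric. For $s\in\{-1,1\}^n$, define
$$\sigma_i(s)=s_i(Ss)_i,\qquad\tau_i(s)=s_i(Rs)_i,\qquad q(s)=s^\top Ss.$$
Thus $\sum_i\sigma_i(s)=q(s)$ and $\sum_i\tau_i(s)=0$.

The closed-loop matrix is $F_\theta(K)=(A+B)K+A(I-K)$, and (9) constrains $A$ and $A+B$ separately. We test three kinds of models.

First, let $A=0$ and $A+B=ss^\top/\sqrt n$. The closed loop has the eigenvalue $s^\top Ks/\sqrt n$, so
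$$a(s):=\mu_n-\frac{s^\top Ks}{\sqrt n}=\frac12-\frac{q(s)}{\sqrt n}>0.\tag{10}$$

Second, let $A=\sqrt n\,\mathbf e_i\mathbf e_i^\top$ and $A+B=0$. The closed loop has the eigenvalue $\sqrt n(1-K_{ii})$, so
$$b_i:=\mu_n-\sqrt n(1-K_{ii})=\frac12+\sqrt n\,S_{ii}>0.\tag{11}$$

Third, let $A=\sqrt n\,\mathbf e_i\mathbf e_i^\top$ and $A+B=ss^\top/\sqrt n$. Then
$$F_\theta(K)=\begin{bmatrix}s/\sqrt n&\mathbf e_i\end{bmatrix}\begin{bmatrix}s^\top K\\ \sqrt n\,\mathbf e_i^\top(I-K)\end{bmatrix}.$$
Reversing the factors preserves the nonzero eigenvalues and gives
$$\begin{bmatrix}\mu_n-a(s)&s_i\big(\frac12-\tau_i(s)+\sigma_i(s)\big)\\ s_i\big(\frac12-\tau_i(s)-\sigma_i(s)\big)&\mu_n-b_i\end{bmatrix}.$$
The characteristic polynomial of this matrix has no root in $[\mu_n,\infty)$, so it is positive at $\mu_n$. Therefore
$$\big(\tfrac12-\tau_i(s)\big)^2<\sigma_i(s)^2+a(s)\,b_i\qquad\text{for all }s\text{ and }i.\tag{12}$$

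Now fix a sign vector $s$ that maximizes $q$, omit it from the notation, and write $\sigma_i=S_{ii}+r_i$. Flipping the sign of $s_i$ has the effect
$$r_i\mapsto-r_i,\qquad\tau_i\mapsto-\tau_i,\qquad q\mapsto q-4r_i.\tag{13}$$
By maximality, $r_i\ge0$ for every $i$. We distinguish two cases.

*Case 1: all $\sigma_i$ are nonnegative.* Then $\sum_i\sigma_i^2\le q^2$. Also $b_i\le\frac12+\sqrt n\,\sigma_i$, because $r_i\ge0$. Summing (12) over $i$ and using (10) gives
$$\frac n4+\sum_i\tau_i^2<q^2+\Big(\frac12-\frac q{\sqrt n}\Big)\Big(\frac n2+\sqrt n\,q\Big)=\frac n4,$$
which is impossible.

*Case 2: the smallest $\sigma_i$ is negative.* For this index, put $\nu=S_{ii}$ and $r=r_i$. Then $0\le r<-\nu$ and $q\ge n(\nu+r)$. Average (12) over $s$ and the vector obtained by flipping $s_i$. By (13),
$$\frac14+\tau_i^2<\nu^2+r^2+\Big(a+\frac{2r}{\sqrt n}\Big)b_i.$$
Since $n\ge2$,
$$a+\frac{2r}{\sqrt n}\le\frac12-\sqrt n(\nu+r)+\frac{2r}{\sqrt n}\le\frac12-\sqrt n\,\nu.$$
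By (11), $b_i=\frac12+\sqrt n\,\nu$ is positive. Hence
$$\frac14<\nu^2+r^2+\frac14-n\nu^2\le\frac14,$$
which is again impossible. This proves (ii).

Finally, (ii), Corollary 1 and (i) give $\mu_n\lambda\le\rho_{\rm fix}\le\mu_n\rho_{\rm tv}\le\mu_n\lambda$. $\square$

**Corollary 2.** *If $m\ge n$, then*
$$\Gamma(n,m)=\frac{1+\sqrt n}{2}.$$
*If $1\le m<n$, then $(1+\sqrt m)/2\le\Gamma(n,m)\le1+\sqrt m$.*

*Proof.* Corollary 1 gives the upper bounds. Let $k=\min\{n,m\}$. If $k=1$, the lower bound is $1$ and follows from $\rho_{\rm tv}\le\rho_{\rm fix}$. Otherwise, take (9) in dimension $k$, and pad $A$, $B$ and the two gains with zero rows and columns. Then $\rho_{\rm tv}\le\lambda$ still holds. For any fixed gain, the closed loop is block triangular and Theorem 2(ii) applies to its leading block, so $\rho_{\rm fix}\ge\mu_k\lambda$. $\square$

### 3.3 Realization from Data Alone

Since $\mathcal M_\lambda$ is a polytope, it is a constrained matrix zonotope and can serve as a prior in [6]. The next result shows that no prior is needed. The data are chosen adversarially, as a deterministic disturbance bound permits.

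**Theorem 3.** *Let $m=n\ge2$ and $0<\lambda<1$. There are a zonotope $\mathcal Z_w$ satisfying Assumption 2 and a single trajectory of length $T=6n^2+1$ such that $\mathcal M_{\rm data}=\mathcal M_\lambda$. The stacked state–input data matrix has full row rank.*

*Proof.* The set (9) is defined by the $3n^2+1$ inequalities
$$-\mathbf e_i^\top\theta\begin{bmatrix}\mathbf e_j\\0\end{bmatrix}\le0,\qquad\pm\mathbf e_i^\top\theta\begin{bmatrix}\mathbf e_j\\ \mathbf e_j\end{bmatrix}\le\frac\lambda{\sqrt n},\qquad\frac{\mathbf 1^\top}{\sqrt n}\theta\begin{bmatrix}\mathbf 1\\0\end{bmatrix}\le\lambda.$$
List them as $h_k^\top\theta z_k\le\beta_k$ for $k=0,\dots,3n^2$. Each $h_k$ is one of the Euclidean unit vectors $\pm\mathbf e_i$ and $\mathbf 1/\sqrt n$.

Let $\mathcal B$ be the Euclidean ball of radius $\sqrt n$, which contains $\mathcal E_0$ and $\mathcal E_1$. A Euclidean ball is a Hausdorff limit of centered zonotopes [20, Section 3.5]. For any $\delta>0$, we can therefore choose a centered zonotope with
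$$\mathcal B\subseteq\mathcal Z_w\subseteq(1+\delta)\mathcal B.$$
By including short generators that span each $h_k^\perp$, we can also ensure that $h_k^\top w$ is minimized over $\mathcal Z_w$ on a facet. Let $v_k$ lie in the relative interior of that facet. Since $h_k^\top v_k\le-\sqrt n$,
$$\|v_k+\sqrt n\,h_k\|_2^2\le\big((1+\delta)^2-1\big)n.\tag{14}$$

For $\varepsilon>0$, define the trajectory by
$$\begin{bmatrix}x(2k)\\u(2k)\end{bmatrix}=\varepsilon z_k,\qquad x(2k+1)=v_k+\varepsilon\beta_kh_k.$$
Set $u(2k+1)=x(2k+1)$ if $h_k=\pm\mathbf e_i$, and $u(2k+1)=0$ otherwise. There are $6n^2+1$ transitions. The vectors $z_k$ span $\mathbb R^{2n}$, which gives the rank condition.

At time $2k$, a model $\theta$ requires the disturbance
$$w=v_k+\varepsilon(\beta_kh_k-\theta z_k).$$
If $w\in\mathcal Z_w$, then $h_k^\top w\ge h_k^\top v_k$, which is the $k$th inequality. Thus $\mathcal M_{\rm data}\subseteq\mathcal M_\lambda$. Conversely, $\mathcal Z_w$ coincides near $v_k$ with the half-space $h_k^\top w\ge h_k^\top v_k$. Since $\mathcal M_\lambda$ is compact, all its models are consistent with these transitions once $\varepsilon$ is small.

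It remains to check the odd times. By (14), $x(2k+1)$ tends to $-\sqrt n\,h_k$ as $\delta,\varepsilon\to0$. This limit lies in $\mathcal E_1$ when the applied gain is $I$, and in $\mathcal E_0$ when it is $0$. By Theorem 2(i), every model in $\mathcal M_\lambda$ maps it into $\lambda\mathcal B$. Also, $x(2k+2)\to0$. Since $\lambda<1$, the required disturbances lie in $\mathcal B\subseteq\mathcal Z_w$ for all $\theta\in\mathcal M_\lambda$, provided we choose first $\delta$ and then $\varepsilon$ small enough. $\square$

### 3.4 Nested Tubes and Fixed Facet Directions

The update in [6, (21)] sets $\mathcal E(t+1)=\lambda(t)\mathcal E(t)$ with $\lambda(t)<1$, so its tubes are nested. It also keeps the facet directions fixed. We examine these two restrictions in turn.

**Proposition 1.** *Under Assumptions 1 and 2, suppose that a schedule has a nested tube. Then $\mathcal E_\infty=\bigcap_t\mathcal E(t)$ is a constant tube for one fixed gain, with $\bar z(t)$ replaced by one of its limit points. In particular, $\rho_{\rm fix}<1$.*

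*Proof.* For $t\ge1$, the set $\mathcal E(t)$ contains a translate of $\mathcal Z_w$, and $F_\theta(K(t))$ maps it into a translate of $\mathcal E(0)$. Hence $BK(t)$ is bounded uniformly in $t$ and $\theta$.

Project the columns of each $K(t)$ onto the orthogonal complement of $\bigcap_{[A\ B]\in\mathcal M}\ker B$. This changes no closed-loop matrix. On that complement, $u\mapsto\max_\theta\|Bu\|$ is a norm, so the projected gains are bounded.

Choose times $t_j\to\infty$ along which $K(t_j)\to K$ and $\bar z(t_j)\to\bar z$. For $e\in\mathcal E_\infty$, $\theta\in\mathcal M$ and $w\in\mathcal Z_w$, the point
$$F_\theta(K(t_j))e+(\theta-\bar\theta)\bar z(t_j)+w$$
lies in $\mathcal E(t)$ whenever $t_j\ge t$. Its limit therefore lies in $\mathcal E_\infty$, which is nonempty and compact. Lemma 1(ii) gives $\rho_{\rm fix}<1$. $\square$

**Corollary 3.** *Let $n\ge2$ and $2/(1+\sqrt n)\le\lambda<1$, and take the data of Theorem 3. The alternating gains $0,I$ have a bounded tube for every bounded nominal trajectory. No fixed gain has a bounded tube, and no schedule has a nested tube. Moreover, any update that certifies a bounded contractive polytope, such as [6, (21)], is infeasible for every choice of facet directions.*

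*Proof.* Theorem 2 gives $\rho_{\rm tv}<1\le\rho_{\rm fix}$. Scale the cycle of Theorem 2(i) as in Lemma 1(ii), and apply that lemma and Proposition 1 for the two negative statements. For the last claim, freezing the gain and the nominal pair of one feasible update would give a constant tube for a fixed gain. $\square$

**Remark 2.** Proposition 1 leaves room for nested updates to improve transients, or to improve on a poorly chosen fixed gain. Nesting is not needed to keep the nominal constraints time-invariant. For the tubes $r\mathcal E_0,r\mathcal E_1$ above, one can tighten the state constraints by their convex hull and the input constraints by $r\mathcal E_1$.

Fixed facet directions, on the other hand, need not remove the benefit.

**Proposition 2.** *(i) If a $\lambda$-contractive cycle consists of boxes $\{e:|e|\le h(t)\}$, then the box with the average half-widths is $\lambda$-contractive under one fixed gain.*

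*(ii) Let $m=n\ge2$, and let $U$ be an orthogonal matrix with entries $\pm1/\sqrt n$. For the polytope*
$$\mathcal M=\{[A\ B]:\ \|UA\|\le\lambda,\ \ \|(A+B)U^\top\|\le\lambda\},$$
*we have $\rho_{\rm tv}=\lambda$ and $\rho_{\rm fix}=\mu_n\lambda$. The factor $\lambda$ is attained by two zonotopes whose facet normals are among the $4n$ rows of $\pm I$ and $\pm U$.*

*Proof.* (i) We use the change of variables from extended superstability [21]. Let $\bar h=\frac1p\sum_th(t)$, and define $K$ by
$$K\operatorname{diag}(\bar h)=\frac1p\sum_tK(t)\operatorname{diag}(h(t)).$$
Condition (3) reads $|F_\theta(K(t))|h(t)\le\lambda h(t+1)$. Therefore
$$|F_\theta(K)|\,\bar h=\Big|\frac1p\sum_tF_\theta(K(t))\operatorname{diag}(h(t))\Big|\mathbf 1\le\lambda\bar h.$$

(ii) The gains $0,I$ and the zonotopes $\{e:\|e\|\le1\}$, $\{e:\|Ue\|\le1\}$ form a $\lambda$-contractive cycle. By Corollary 1, it suffices to show that $\rho_{\rm fix}\ge\mu_n\lambda$.

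Fix $K$ and put $\kappa=\operatorname{tr}K/n$. Let $g^\top$ be a uniformly random row of $U$, let $i$ be an independent uniform index, and set $f=\sqrt n\,g_i\mathbf e_i$. Both $g$ and $f$ are Euclidean unit vectors, $g^\top f=1/\sqrt n$, and
$$\mathbb E\,gg^\top=\mathbb E\,ff^\top=n^{-1}I,\qquad\mathbb E\,gf^\top=n^{-3/2}I.$$
For independent copies $(g(t),f(t))$, choose the models
$$A_t=\lambda\sqrt n\,f(t+1)f(t)^\top,\qquad A_t+B_t=\lambda\sqrt n\,g(t+1)g(t)^\top.$$
They belong to $\mathcal M$, because each of $UA_t$ and $(A_t+B_t)U^\top$ has one nonzero column, with entries $\pm\lambda$.

The unforced closed loop has solutions $e(t)=[g(t)\ f(t)]\,y(t)$, where
$$y(t+1)=Z_ty(t),\qquad Z_t=\lambda\sqrt n\begin{bmatrix}g(t)^\top K\\f(t)^\top(I-K)\end{bmatrix}\begin{bmatrix}g(t)&f(t)\end{bmatrix}.$$
The matrices $Z_t$ are independent, with common mean
$$\lambda\begin{bmatrix}\sqrt n\,\kappa&\kappa\\1-\kappa&\sqrt n(1-\kappa)\end{bmatrix}.$$
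The larger eigenvalue of this mean is
$$\lambda\Big(\tfrac{\sqrt n}{2}+\sqrt{\tfrac14+(n-1)\big(\kappa-\tfrac12\big)^2}\Big)\ge\mu_n\lambda.$$
Take $y(0)$ to be a corresponding eigenvector. Then $\|\mathbb E\,y(t)\|\ge(\mu_n\lambda)^t\|y(0)\|$, so for each $t$ some realization has at least this norm. The Gram matrix of $g(t),f(t)$ is constant and positive definite, so $\|e(t)\|$ and $\|y(t)\|$ are uniformly comparable. Hence $\rho_{\rm fix}\ge\mu_n\lambda$. $\square$

## 4 A Planar Example

The separation can be seen by direct calculation for $n=m=2$. With $\lambda=0.6\sqrt2\approx0.849$, the set (9) requires $A$ to be nonnegative with entries summing to at most $1.2$. It also requires every entry of $A+B$ to lie in $[-0.6,0.6]$.

Neither gain works alone. The gain $0$ has the closed-loop eigenvalue $1.2$ when $A=1.2\,\mathbf e_1\mathbf e_1^\top$. The gain $I$ has the same eigenvalue when $A+B=0.6\,\mathbf 1\mathbf 1^\top$. Formula (4), with $Q_0=Q_1=I$, returns $K=I/2$. On the model that combines the two choices above,
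$$F_\theta(I/2)=\begin{bmatrix}0.9&0.3\\0.3&0.3\end{bmatrix},$$
whose larger eigenvalue is $0.6+0.3\sqrt2\approx1.024$. By Theorem 2, no fixed gain does better over the model set.

Now regard this model set as a prior, and let $\bar z=0$ and $\|w\|\le0.14$. Under the gain $0$, the square $\|e\|\le1.1$ is mapped into the diamond
$$|e_1|+|e_2|\le1.2(1.1)+0.28=1.6.$$
Under the gain $I$, this diamond is mapped into the square
$$\|e\|\le0.6(1.6)+0.14=1.1.$$
The two sets form a bounded tube, and neither contains the other.

## 5 Conclusion

For a fixed compact model set and tubes common to all its models, a gain schedule improves the best contraction factor by at most $(1+\sqrt n)/2$. With at least $n$ inputs, two alternating gains attain this value, and they do so on a model set produced by data alone. Under a full-dimensional disturbance set, nested updates stabilize no model set beyond the reach of a fixed gain. Extending the scheme of [6] to such model sets with linear gains therefore requires tubes that are not nested. For $m<n$, we have determined $\Gamma(n,m)$ only within a factor of two, and its exact value remains open.

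## References

[1] D. Q. Mayne, M. M. Seron, S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica* 41, 2005.

[2] S. V. Raković, W. S. Levine, B. Açıkmeşe. Elastic tube model predictive control. *American Control Conference*, 2016.

[3] A. Alanwar, A. Koch, F. Allgöwer, K. H. Johansson. Data-driven reachability analysis from noisy data. *IEEE Trans. Automatic Control* 68, 2023.

[4] A. Modares, N. Ghiasi, B. Kiumarsi, H. Modares. Unifying direct and indirect learning for safe control of linear systems. arXiv:2504.18331, 2025.

[5] C. Wang, D. Angeli. Data-driven synthesis of robust positively invariant sets from noisy data. arXiv:2603.22460, 2026.

[6] N. Ghiasi, B. Kiumarsi, H. Modares. Safe navigation with zonotopic tubes: An elastic tube-based MPC framework. arXiv:2512.21198, 2025.

[7] A. Dey, S. Bhasin. Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain. arXiv:2603.15912, 2026.

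[8] P. P. Khargonekar, K. Poolla, A. Tannenbaum. Robust control of linear time-invariant plants using periodic compensation. *IEEE Trans. Automatic Control* 30, 1985.

[9] Y. Ebihara, D. Peaucelle, D. Arzelier. Periodically time-varying memory state-feedback controller synthesis for discrete-time linear systems. *Automatica* 47, 2011.

[10] J. S. Shamma, M. A. Dahleh. Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Trans. Automatic Control* 36, 1991.

[11] F. Blanchini, A. Megretski. Robust state feedback control of LTV systems: Nonlinear is better than linear. *IEEE Trans. Automatic Control* 44, 1999.

[12] T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems under arbitrary switching: A convex characterization. arXiv:2506.03759, 2025.

[13] T. Alves Lima, M. Della Rossa, A. Girard. Feedback stabilization of switched systems: Memory is not needed. arXiv:2605.19709, 2026.

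[14] V. D. Blondel, Y. Nesterov, J. Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.* 394, 2005.

[15] S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[16] A. Sobczyk. Projections in Minkowski and Banach spaces. *Duke Math. J.* 8, 1941.

[17] G.-C. Rota, W. G. Strang. A note on the joint spectral radius. *Indag. Math.* 22, 1960.

[18] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, Interscience, 1948.

[19] M. I. Kadets, M. G. Snobar. Some functionals over a compact Minkowski space. *Math. Notes* 10, 1971.

[20] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[21] B. T. Polyak. Extended superstability in control theory. *Automation and Remote Control* 65, 2004.
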